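# Divergence of two-layer neural network flows for Schrödinger eigenvalue problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dus and Ehrlacher introduced a constrained Wasserstein gradient flow that trains an infinitely wide two-layer network on the Neumann Schrödinger energy of the cube. They showed that its $W_2$-limits represent eigenfunctions. We ask for which potentials and initial measures a limit exists, and find that convergence is exceptional.

Unless some eigenfunction is a network of finite width, the trajectory of a Baire-generic initial measure is unbounded in $W_p$ for every $p>1$. This happens even when compactly supported minimizers exist, and all of these are then unstable.

For an open dense set of smooth potentials, no trajectory satisfying the support hypothesis of Dus and Ehrlacher converges, because every eigenfunction is singular at an edge of the cube. The energy error is then at least $c(\log t)^{-20}$. For such potentials in two variables, the variational problem truncated at radius $r$ has error of exact order $(\log r)^{-20}$.

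## 1 Introduction

Global optimality theorems for the noiseless training of wide two-layer networks often have a conditional form due to Chizat and Bach [2]: if the parameter distribution converges in $W_2$, then its limit is optimal. The recent extension [3] keeps this assumption. Dus and Ehrlacher [1] proved a theorem of this form for the problem
$$-\Delta u+Wu=\lambda u\ \text{ in }\Omega=[0,1]^d,\qquad \partial_nu=0\ \text{ on }\partial\Omega .$$
Here the target cannot simply be assumed to be a network. It is produced by $W$, through a boundary value problem on a domain with edges. This leads to our question: **for which potentials, and from which initial measures, does their flow converge?**

One might expect convergence whenever the ground state is representable. A convex gradient flow in a Hilbert space is bounded and converges weakly as soon as a minimizer exists [4], and ground states inherit spectral Barron regularity from the potential [5].

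The closest negative results that we know at infinite width rest on the absence of a minimizer. Wojtowytsch and E [6] obtained slow polynomial rates for some Lipschitz targets outside Barron space. Wojtowytsch [7] showed that harmonic functions on a rectangle with Barron boundary data need not be ReLU Barron functions. Escape of parameters at finite width is studied in [8, 9].

Our first result is that the existence of a minimizer does not give convergence. If no eigenfunction is a *finite* network, generic trajectories are unbounded. The reason is that neurons of small total mass can be forced to carry a fixed part of the function, which requires large output weights. We steer many such neurons to prescribed places at prescribed times. This extends the topological argument used in [1, 2] for one massless test neuron to neurons that act back on the flow.

Our second result concerns every initial measure satisfying the support hypothesis of [1]. If a mixed derivative $\partial_i\partial_jW$ is nonzero somewhere on the corresponding edge, no eigenfunction is representable and none of these trajectories converges. This covers both nonseparable benchmarks of [1].

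Our third result measures this obstruction by matching bounds for the truncated problem of [1]. Its ingredients have precedents. Logarithmic corner singularities are classical [10], as is the improved resolution of polynomials at a corner [11]. Gevrey bounds were used as a barrier for constrained networks in [12]. The passage from a moment bound to a lower bound in time is that of [6].

Section 2 sets up the flow and Section 3 states the results. Sections 4 and 5 contain the proofs.

**Notation.** The constants $c,C>0$ may depend on $d$, $\tau$ and $W$. The scalar product of $L^2(\Omega)$ is $\langle\cdot,\cdot\rangle$.

## 2 Preliminaries and notation

### 2.1 Problem setting

Fix $d\ge2$ and $W\in L^\infty(\Omega)$, and set $\mathfrak a(u,v)=\int_\Omega\nabla u\cdot\nabla v+Wuv$. Let $\lambda_1$ be the lowest eigenvalue, which is simple, and let $u^\star$ be the positive normalized ground state.

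The even $2$-periodic extension of an eigenfunction solves the equation on $\mathbb R^d$, with $W$ extended likewise. Hence $u^\star>0$ on the closed cube, and $u^\star\in C^{2,1/2}(\Omega)$ if $W$ is Lipschitz. By strong unique continuation [13], no eigenfunction vanishes to infinite order at a point of the closed cube.

### 2.2 Activation function

Let $\rho$ be the probability density proportional to $\exp(-\frac12\tan^2\frac{\pi y}2)\mathbf 1_{|y|<1}$. Fix $\tau\ge1$, and put $\rho_\tau=\tau\rho(\tau\,\cdot)$ and $\sigma_\tau=\rho_\tau*\max(\cdot,0)$. The activation of [1] is
$$\sigma(y)=\sigma_\tau(y+1)-\sigma_\tau(2y)+\sigma_\tau(y-1).$$
It is smooth, even and supported in $[-2,2]$, and
$$\sigma''=\rho_\tau(\cdot+1)-2\rho_{2\tau}+\rho_\tau(\cdot-1).\tag{1}$$
We write $\hat f(\zeta)=\int f(y)e^{i\zeta y}dy$.

**Lemma 1.** One has $\|\sigma^{(n)}\|_\infty\le C^nn^{3n/2}$ for $n\ge1$. Moreover, there is $\gamma>0$ such that $|\hat\sigma(\xi\pm i\gamma)|\ge ce^{-C|\xi|^{2/3}}$ for all $\xi\in\mathbb R$.

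*Proof.* Write $\rho(1-t)=m(t)e^{-2/(\pi t)^2}$, where $m$ is holomorphic in $|t|<2$ and $m(0)\neq0$. Let $\zeta=\xi+i\gamma$, with $\gamma\in\mathbb R$ fixed and $\xi\to+\infty$. In $\hat\rho(\zeta)$, deform $[-1,1]$ into the two segments through $i/\sqrt3$. On the right segment, $y=1-t$ with $t=se^{-i\pi/6}$, and the contribution is
$$e^{i\zeta}e^{-i\pi/6}\int_0^{2/\sqrt3}\exp\Big(-e^{i\pi/3}\Big(\xi s+\frac2{\pi^2s^2}\Big)\Big)m(t)e^{\gamma t}\,ds .$$
Substitute $s=\xi^{-1/3}s'$ and apply Laplace's method. The result is $e^{i\zeta}I(\xi)(1+o(1))$, where $|I(\xi)|=c\,\xi^{-2/3}e^{-\kappa\xi^{2/3}}$ and $2\kappa=\min_{s>0}(s+2/(\pi s)^2)$. The left segment gives $e^{-i\zeta}\overline{I(\xi)}(1+o(1))$.

Thus $|\hat\rho(\zeta)|\le C|I(\xi)|$. If $\gamma\ne0$, the factors $e^{\pm i\zeta}$ have different moduli, so also $|\hat\rho(\zeta)|\ge c|I(\xi)|$ for large $\xi$. Negative $\xi$ are handled by evenness. By (1),
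$$-\zeta^2\hat\sigma(\zeta)=2\cos\zeta\;\hat\rho(\zeta/\tau)-2\hat\rho(\zeta/2\tau).$$
On the real line this gives $|\hat\sigma(\xi)|\le Ce^{-c|\xi|^{2/3}}$, and Fourier inversion proves the first claim. For $\gamma\ne0$ the last term dominates at infinity. The second claim follows by choosing $\gamma$ so that the lines $\operatorname{Im}\zeta=\pm\gamma$ avoid the countably many zeros of $\hat\sigma$. ∎

### 2.3 Infinite width networks

Let $\Theta=\mathbb R\times S^{d-1}\times\mathbb R$, with points $(a,\omega)$, where $\omega=(w,b)$. Set
$$\phi_\omega(x)=\sigma(w\cdot x+b),\qquad u_\mu=\int a\,\phi_\omega\,d\mu,\qquad \mathcal E(\mu)=\tfrac12\mathfrak a(u_\mu,u_\mu).$$
A *finite network* is a finite linear combination of the $\phi_\omega$.

Put $L=\sqrt d+2$ and $B=S^{d-1}\times[-L,L]$. The map $\omega\mapsto\phi_\omega\in H^1(\Omega)$ is smooth, and it vanishes with all its derivatives when $|b|\ge L$. With $K_r=[-r,r]\times S^{d-1}\times[-r,r]$, the constraint sets are
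$$X=\{\mu\in\mathcal P_2(\Theta):\|u_\mu\|_{L^2}=1\},\qquad X_r=X\cap\mathcal P(K_r).$$
Every $u_\mu$ is smooth on $\mathbb R^d$. Indeed, Lemma 1 gives
$$\|\partial^\alpha u_\mu\|_\infty\le C^nn^{3n/2}\int|a|\,d\mu\qquad(|\alpha|=n\ge1).\tag{2}$$

Let $\|v\|_*$ be the least total variation of a measure $m$ on $B$ such that $v=\int\phi_\omega\,dm$ on $\Omega$. The unit ball of this norm is convex and compact in $H^1(\Omega)$, and $\|u_\mu\|_*\le\int|a|\,d\mu$. Conversely, if $v$ is real and $m=m^+-m^-$ attains $\|v\|_*=V>0$, then
$$v=u_\mu\quad\text{for}\quad\mu=V^{-1}(\delta_V\otimes m^++\delta_{-V}\otimes m^-)\in\mathcal P(K_{\max(V,L)}).\tag{3}$$

**Lemma 2.** For $\eta\in\mathbb R^d$, one has $\|e^{i\eta\cdot x}\|_*\le Ce^{C|\eta|^{2/3}}$. In particular, the $\phi_\omega$ span a dense subspace of $H^1(\Omega)$.

*Proof.* Write $\eta=\xi w$ with $|w|=1$. On $\Omega$,
$$\hat\sigma(\zeta)e^{i\zeta w\cdot x}=\int_{-L}^Le^{-i\zeta b}\sigma(w\cdot x+b)\,db .$$
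Lemma 1 therefore gives $\|e^{i\zeta w\cdot x}\|_*\le Ce^{C|\operatorname{Re}\zeta|^{2/3}}$ when $\operatorname{Im}\zeta=\pm\gamma$. Insert this bound in Cauchy's formula
$$e^{i\xi w\cdot x}=\frac1{2\pi i}\int_{\partial\{|\operatorname{Im}\zeta|<\gamma\}}e^{i\zeta w\cdot x}\,\frac{e^{-(\zeta-\xi)^2}}{\zeta-\xi}\,d\zeta .\qquad∎$$

### 2.4 The constrained flow

For $\mu\in X$, let
$$\psi_\mu(\omega)=\mathfrak a(u_\mu,\phi_\omega)-\Lambda_\mu\langle u_\mu,\phi_\omega\rangle .$$
The multiplier $\Lambda_\mu$ is the number that makes the gradients of $a\psi_\mu$ and $a\langle u_\mu,\phi_\omega\rangle$ orthogonal in $L^2(\mu)$. A *trajectory* is a curve $\mu_t\in X$, with locally bounded support, obtained by transporting $\mu_0$ along the characteristics
$$\dot a=-\psi_t(\omega),\qquad\dot\omega=-a\nabla\psi_t(\omega),\qquad\psi_t:=\psi_{\mu_t}.\tag{4}$$
We write $u_t=u_{\mu_t}$, $A_t=\int a^2d\mu_t$ and $D_t=\int(\dot a^2+|\dot\omega|^2)\,d\mu_t$.

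**Hypothesis 1.** The measure $\mu_0\in X$ has compact support, and this support contains $\{0\}\times B$.

**Theorem 1** ([1], Theorems 3–5, Lemmas 5–7 and the proof of Theorem 3)**.**

1. Each compactly supported $\mu_0\in X$ has a unique trajectory, defined for all $t\ge0$, and $\frac d{dt}\mathcal E(\mu_t)=-D_t$.
2. On bounded time intervals, the supports are bounded uniformly in $\mu_0\in X_r$. The trajectory and its characteristics are jointly continuous in time, in $\mu_0\in X_r$ and in the starting point.
3. Under Hypothesis 1, if $\mu_t\to\mu_\infty$ in $W_2$, then $u_{\mu_\infty}$ is an eigenfunction.

With $E_0=\mathcal E(\mu_0)-\lambda_1/2$, the first item gives
$$\int_0^\infty D_t\,dt\le E_0,\qquad \sqrt{A_t}\le\sqrt{A_0}+\int_0^t\sqrt{D_s}\,ds\le\sqrt{A_0}+\sqrt{tE_0}.\tag{5}$$

## 3 Main theoretical results

### 3.1 Generic divergence

**Hypothesis 2.** No eigenfunction of $-\Delta+W$ is a finite network.

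A potential violating this hypothesis equals $\lambda+\Delta u/u$ for a finite network $u$. The exceptions thus lie in countably many families, each with finitely many parameters.

Initial measures are normalized by rescaling the output layer. The set $Y_r=\{\nu\in\mathcal P(K_r):u_\nu\ne0\}$ is open in the compact space $(\mathcal P(K_r),W_2)$, so it is a Baire space. For $\nu\in Y_r$, let $\mathcal N\nu\in X$ be the image of $\nu$ under $(a,\omega)\mapsto(a/\|u_\nu\|_{L^2},\omega)$.

**Theorem 2.** Assume Hypothesis 2 and let $r\ge L$. For all $\nu$ in a dense $G_\delta$ subset of $Y_r$, the measure $\mu_0=\mathcal N\nu$ satisfies Hypothesis 1 and
$$\limsup_{t\to\infty}\int|a|^p\,d\mu_t=+\infty\qquad\text{for every }p>1 .$$
In particular, $\mu_t$ converges in no $W_p$ with $p>1$.

Hypothesis 2 is compatible with the existence of minimizers.

**Proposition 1.** Hypothesis 2 holds in each of the following cases.

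- **(a)** $W$ is nonconstant and its even $2$-periodic extension is real-analytic.
- **(b)** $W$ depends only on $x_1$, and agrees on some interval $(s_0,1)$ with a nonconstant function analytic on $(s_0,\infty)$.

In case (a), $u^\star=u_\mu$ for a stationary measure $\mu$ satisfying Hypothesis 1.

Since $\mathcal N$ is continuous and fixes $X_r$, we obtain the following.

**Corollary 1.** In case (a), $\mathcal E$ has compactly supported minimizers on $X$, and none of them is Lyapunov stable. Each is a $W_2$-limit of measures that satisfy Hypothesis 1 and have unbounded trajectories.

### 3.2 Potentials with no convergent trajectory

**Definition 1.** A potential $W\in C^\infty(\Omega)$ is *coupled* if, for some $i\ne j$, the derivative $\partial_i\partial_jW$ is nonzero at a point with $x_i,x_j\in\{0,1\}$.

Coupled potentials are open and dense in $C^\infty(\Omega)$. They include the Hénon–Heiles potential and every smooth pair potential $\sum_iV(x_i)+\sum_{i<j}U(x_i-x_j)$ with $U''(0)\neq0$.

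**Theorem 3.** If $W$ is coupled, no eigenfunction is smooth on the closed cube. Consequently, no trajectory satisfying Hypothesis 1 converges in $W_2$.

This is consistent with [5], which concerns finite-order summability of cosine coefficients.

The error of the truncated problem of [1] is
$$e(r)=\min_{\mu\in X_r}2\mathcal E(\mu)-\lambda_1 .$$

**Theorem 4.**

1. If $W$ is coupled, then $e(r)\ge c(\log r)^{-20}$ for large $r$. Every trajectory, of finite or infinite width, satisfies
$$\liminf_{t\to\infty}\,(\log t)^{20}\big(2\mathcal E(\mu_t)-\lambda_1\big)\ge c .$$
2. If $W\in C^\infty(\Omega)$ depends only on $(x_1,x_2)$, then $e(r)\le C(\log r)^{-20}$ for large $r$.

These results cover all four benchmarks of [1].

| Potential | Convergent trajectories under Hypothesis 1 |
|---|---|
| $100\cos2\pi x_1$ | They exist, but their initial data form a meagre set |
| Double well (case (b), $s_0=3/4$) | Their initial data form a meagre set |
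| $-100\cos2\pi(x_1-x_2)$ | None, and $e(r)\asymp(\log r)^{-20}$ |
| $-100e^{-(x_1-x_2)^2/2}$ | None, and $e(r)\asymp(\log r)^{-20}$ |

## 4 Proof of generic divergence

### 4.1 Dissipation of a single neuron

A neuron placed where a slowly varying residual is large must dissipate, either in its future or in its past. No control on its output weight is needed.

**Lemma 3.** Given $G,\eta,S>0$, there is $\delta>0$ with the following property. Let $g$ and $\psi_t$ be functions of $\omega$ such that
$$\|g\|_{C^1}\le G,\qquad\int_{-S}^S\|\psi_t-g\|_{C^1}^2\,dt\le\delta^2 .$$
Then every solution of the differential system in (4) with $|g(\omega(0))|\ge\eta$ satisfies
$$\int_{-S}^S(\dot a^2+|\dot\omega|^2)\,dt\ge K:=\eta^2S/16 .$$

*Proof.* The system is invariant under $(a,\psi,g)\mapsto(-a,-\psi,-g)$, so we may assume $g(\omega(0))\le-\eta$. It is also invariant under $(a(t),\omega(t),\psi_t)\mapsto(-a(-t),\omega(-t),\psi_{-t})$, so we may assume $a(0)\ge0$.

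Suppose that the integral is less than $K$, and put $\epsilon(t)=\|\psi_t-g\|_{C^1}$. Let $[0,s]\subset[0,S]$ be the maximal interval on which $g(\omega(t))\le-\eta/2$. There $\dot a\ge\eta/2-\epsilon$, so
$$a(t)-a(0)\ge\eta t/2-\delta\sqrt S.\tag{6}$$
In particular $a\ge-\delta\sqrt S$ on $[0,s]$, and
$$\frac d{dt}g(\omega)=-a|\nabla\psi_t|^2+\nabla(g-\psi_t)\cdot\dot\omega\le\delta\sqrt S\,(G+\epsilon)^2+\epsilon|\dot\omega| .$$
Thus $g(\omega)$ increases on $[0,s]$ by at most $2\delta\sqrt S(G^2S+\delta^2)+\delta\sqrt K$. For small $\delta$ this is less than $\eta/2$, which forces $s=S$. For small $\delta$, (6) then gives $a(S)-a(0)\ge\eta S/4$. Hence $\int_0^S\dot a^2\ge K$, a contradiction. ∎

### 4.2 Steering several neurons

**Lemma 4.** Let $\bar\mu$ be a compactly supported positive measure with $\|u_{\bar\mu}\|_{L^2}=1$, and let $\beta_1,\dots,\beta_N>0$ satisfy $\bar\mu(\Theta)+\sum\beta_i=1$. Fix times $t_i\ge0$ and targets $\bar\omega_i\in B$. There is $z\in B^N$ such that, along the trajectory starting from $\bar\mu+\sum\beta_i\delta_{(0,z_i)}$, the characteristic issued from $(0,z_i)$ satisfies $\omega_i(t_i)=\bar\omega_i$ for every $i$.

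*Proof.* All these initial measures lie in one set $X_R$. By Theorem 1, the map
$$F_s(z)=(\omega_1(st_1),\dots,\omega_N(st_N))$$
is continuous in $(s,z)\in[0,1]\times B^N$. The points of $\mathbb R\times\partial B$ are at rest along every trajectory. Hence $F_s$ takes values in $B^N$, and $F_s(z)_i=z_i$ whenever $z_i\in\partial B$.

It follows that $F_1$ is homotopic to $F_0=\mathrm{id}$ through maps of the pair $(B^N,\partial(B^N))$. The space $B^N$ is a compact connected orientable topological manifold with boundary, so $F_1$ has degree one. Its image contains every interior point and is compact. Thus $F_1$ is onto. ∎

### 4.3 Growth of the moments

**Proposition 2.** Assume Hypothesis 2. Let $\mu=\sum_{i=1}^nm_i\delta_{(a_i,\omega_i)}\in X$, $p>1$ and $M>0$. For every small $\varepsilon>0$, there is a finitely supported $\pi\in\mathcal P(B)$ such that the trajectory starting from
$$\mu_0=(1-\varepsilon)\sum_{i=1}^nm_i\delta_{(a_i/(1-\varepsilon),\,\omega_i)}+\varepsilon\,\delta_0\otimes\pi\tag{7}$$
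satisfies $\int|a|^pd\mu_t>M^p$ at some time.

*Proof.* For $u\in H^1(\Omega)$ with $\|u\|_{L^2}=1$, define
$$g_u(\omega)=\mathfrak a(u,\phi_\omega)-\mathfrak a(u,u)\langle u,\phi_\omega\rangle .$$
The map $u\mapsto g_u\in C^1$ is Lipschitz on bounded subsets of $H^1$. By Lemma 2, $g_u=0$ only if $u$ is an eigenfunction.

*Step 1: a bounded moment forces a large residual.* The set
$$\mathcal K=\Big\{\sum_{i=1}^nc_i\phi_{\omega_i'}:\ \omega_i'\in B,\ \sum_i|c_i|\le M\Big\}$$
is compact in $H^1$ and contains no eigenfunction. Hence there are $\eta,r_0>0$ such that $\|g_u\|_\infty\ge2\eta$ for every normalized $u$ within $H^1$-distance $r_0$ of $\mathcal K$.

Suppose that $\int|a|^pd\mu_t\le M^p$. Then the $n$ original neurons contribute an element of $\mathcal K$ to $u_t$. By Hölder's inequality, the added neurons contribute a function of $H^1$-norm at most $CM\varepsilon^{1-1/p}$. Fix $\varepsilon\le1/2$ so small that this is at most $r_0$. It now suffices to find $\pi$ and $t$ with $\|g_{u_t}\|_\infty<2\eta$.

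*Step 2: estimates independent of $\pi$.* All measures (7) represent the function $u_\mu$, so they share the same $E_0$. Their trajectories are uniformly bounded in $H^1$, and therefore $\|g_{u_t}\|_{C^1}\le G$ for a fixed $G$. In this step, constants may also depend on $\mu$. Cauchy–Schwarz gives
$$|\mathfrak a(u_t,u_t)-\Lambda_{\mu_t}|=\Big|\int a\psi_t\,d\mu_t\Big|\le\sqrt{A_tD_t},$$
$$\|\dot u_t\|_{H^1}\le C\int(|\dot a|+|a||\dot\omega|)\,d\mu_t\le C\sqrt{(1+A_t)D_t}.$$
The first bound controls $\|\psi_t-g_{u_t}\|_{C^1}$, and the second controls the variation of $g_{u_t}$.

For $S\ge1$, let $I_j=[2(j-1)S,2jS]$, with midpoint $t_j$. By (5), $1+A_t\le CjS$ on $I_j$. Hence
$$\int_{I_j}\|\psi_t-g_{u_{t_j}}\|_{C^1}^2dt\le CS^2\int_{I_j}(1+A_t)D_t\,dt\le C_1S^3j\int_{I_j}D_t\,dt.\tag{8}$$

*Step 3: choice of $\pi$.* Let $\bar\omega_1,\dots,\bar\omega_q$ be an $\eta/G$-net of $B$. Choose $S\ge1$ such that
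$$\varepsilon\eta^2S/(16q)>E_0,\tag{9}$$
and take $\delta$ from Lemma 3. Choose $J$ so large that $H_J=\sum_{j\le J}1/j$ satisfies $C_1S^3E_0/H_J\le\delta^2$. Put $\beta_j=1/(jH_J)$, so that $\sum_{j\le J}\beta_j=1$.

We add $qJ$ neurons, indexed by $(j,l)$, with masses $\varepsilon\beta_j/q$. By Lemma 4, their initial positions can be chosen so that neuron $(j,l)$ is at $\bar\omega_l$ at time $t_j$. This defines $\pi$.

*Step 4: a time with small residual.* By (5), some $j\le J$ satisfies $\int_{I_j}D_t\,dt\le E_0\beta_j$. For this $j$, the left side of (8) is at most $\delta^2$. If $|g_{u_{t_j}}(\bar\omega_l)|\ge\eta$ for some $l$, then Lemma 3, applied to neuron $(j,l)$, gives
$$E_0\beta_j\ge\int_{I_j}D_t\,dt\ge\frac{\varepsilon\beta_j}q\cdot\frac{\eta^2S}{16}.$$
This contradicts (9). So $|g_{u_{t_j}}|<\eta$ on the net, and $\|g_{u_{t_j}}\|_\infty<2\eta$. ∎

*Proof of Theorem 2.* Let $O_{p,M}$ be the set of $\nu\in Y_r$ such that the trajectory of $\mathcal N\nu$ has $\int|a|^pd\mu_t>M^p$ at some time. It is open by Theorem 1.

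Let $\nu\in Y_r$ be finitely supported, and set $\mu=\mathcal N\nu$. The measure (7) is then $\mathcal N((1-\varepsilon)\nu+\varepsilon\delta_0\otimes\pi)$. By Proposition 2, $\nu$ lies in the closure of $O_{p,M}$. Since finitely supported measures are dense, so is $O_{p,M}$.

Intersect the sets $O_{1+1/k,M}$, for positive integers $k$ and $M$, with the dense $G_\delta$ set of measures whose support is $K_r$. On this intersection Hypothesis 1 holds and every moment of order $p>1$ is unbounded. The moments are bounded on bounded time intervals, so the theorem follows. ∎

### 4.4 Analytic potentials

**Lemma 5.** Suppose that a finite network $u$ agrees on a ball $O\subset\Omega$ with a function $U$ analytic on an open half-space containing $O$. Then $u$ is affine on $O$.

*Proof.* Take $x\in O$ and a direction $v$ pointing into the half-space. The function $f(t)=\frac{d^2}{dt^2}U(x+tv)$ is holomorphic near $[0,\infty)$. By (1), on some small interval $I\subset(0,\infty)$,
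$$f(t)=\sum_jc_j\exp\Big(-\tfrac12\tan^2\tfrac\pi2(\alpha_jt+\beta_j)\Big).$$
The sum is finite, $c_j\ne0$, $\alpha_j>0$, the pairs $(\alpha_j,\beta_j)$ are distinct, and $|\alpha_jt+\beta_j|<1$ on $I$. The right side is holomorphic outside a discrete subset of $\mathbb R$. So the identity persists near $(0,\infty)$ outside that subset.

Suppose that the sum is nonempty, and define $t_0>0$ by $\alpha_1t_0+\beta_1=1$. The terms singular at $t_0$ have distinct $\alpha_j$. Indeed, equal slopes would give $\beta_i-\beta_j\in2\mathbb Z$, while $|\beta_i-\beta_j|<2$. At $t_0+is$, these terms equal $c_j\exp(\frac12\coth^2\frac{\pi\alpha_js}2)$. As $s\to0$, the one with the smallest $\alpha_j$ dominates and is unbounded, a contradiction.

Hence $f=0$. The quadratic form $\nabla^2u(x)$ vanishes on an open set of directions, so it is zero. ∎

*Proof of Proposition 1.* In case (a), every eigenfunction extends to an analytic periodic function on $\mathbb R^d$. In case (b), every eigenfunction is a finite sum of terms $\varphi(x_1)\prod_{i\ge2}\cos\pi k_ix_i$. Each $\varphi$ solves a linear differential equation and extends analytically from $(s_0,1)$ to $(s_0,\infty)$.

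In both cases, Lemma 5 shows that a finite-network eigenfunction is affine on a ball where $W$ is analytic. There $(W-\lambda)u=0$ and $u\not\equiv0$. So $W$ is constant on the ball, which is excluded.

In case (a), the Fourier coefficients of $u^\star$ decay exponentially, so $\|u^\star\|_*<\infty$ by Lemma 2. Represent $2u^\star$ by (3), and average the resulting measure with the uniform probability on $\{0\}\times B$. This gives $\mu$ satisfying Hypothesis 1, with $u_\mu=u^\star$. Then $\Lambda_\mu=\lambda_1$ and $\psi_\mu=0$. ∎

## 5 Proof of the results for coupled potentials

The only properties of networks used in Sections 5.1 and 5.2 are smoothness and (2), which the symmetries of the cube preserve. We therefore write $x=(y,x')$ with $y=(x_1,x_2)$, and assume that $\partial_1\partial_2W(0,x')\ne0$ on a nonempty open set $O\subset(0,1)^{d-2}$. If $d=2$, the variable $x'$ is absent. The Laplacian in $x'$ is denoted by $\Delta'$.

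### 5.1 The edge singularity

*Proof of Theorem 3.* Suppose that $u$ is a smooth eigenfunction, and let $V=W-\lambda$. Expand $u\sim\sum u_k$ and $V\sim\sum V_k$ in homogeneous Taylor polynomials in $y$, with coefficients in $C^\infty(O)$. By unique continuation there is a first nonzero term $u_n$.

The Neumann conditions say that no monomial $x_1^ix_2^j$ with $i=1$ or $j=1$ occurs. They therefore hold for each parity component of each $u_k$. In polar coordinates $(|y|,\varphi)$, a harmonic homogeneous polynomial satisfying these conditions is a multiple of $|y|^k\cos k\varphi$ with $k$ even. In particular, it is even in both variables.

We compare degrees in $\Delta_yu=(V-\Delta')u$. Both $u_n$ and $u_{n+1}$ are harmonic. Thus $n$ is even, $u_n=c(x')|y|^n\cos n\varphi$ with $c\not\equiv0$, and $u_{n+1}=0$.

Next, $\Delta_yu_{n+2}=(V_0-\Delta')u_n$ is even in both variables. The other parity components of $u_{n+2}$ are harmonic, so they vanish. Finally,
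$$\Delta_yu_{n+4}=(V_0-\Delta')u_{n+2}+V_2u_n .$$
Let $|y|^{n+4}Q(\varphi)$ be the part of $u_{n+4}$ that is odd in both variables. Then
$$Q''+(n+4)^2Q=\tfrac12c(x')\,\partial_1\partial_2W(0,x')\sin2\varphi\cos n\varphi,\qquad Q'(0)=Q'(\tfrac\pi2)=0 .$$
The left side is orthogonal to $\cos(n+4)\varphi$ on $(0,\pi/2)$. However,
$$\int_0^{\pi/2}\sin2\varphi\,\cos n\varphi\,\cos(n+4)\varphi\,d\varphi=-\frac12\Big(\frac13+\frac1{(n+2)^2-1}\Big)\ne0 .$$
Hence $c\equiv0$ on $O$, a contradiction. Since every $u_\mu$ is smooth, the last claim follows from Theorem 1. ∎

### 5.2 The lower bound

We use the Markov and Nikolskii inequalities [14]. For a polynomial $q$ of degree at most $n$ on $[0,h]$, and $N=n^2/h$, they state that
$$\|q'\|_{L^2}\le CN\|q\|_{L^2},\qquad\|q\|_{L^\infty}\le CN^{1/2}\|q\|_{L^2}.\tag{10}$$

**Lemma 6.** There are Lipschitz functions $\kappa_{-1},\kappa_0,\dots,\kappa_3$ on $[0,\infty)$, vanishing on $[h,\infty)$, with
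$$\|\kappa_j\|_{L^2}+N^{-1}\|\kappa_j'\|_{L^2}\le CN^{j+1/2},$$
such that, for all polynomials $q$ of degree at most $n$,
$$\kappa_{-1}(0)=1,\quad\int\kappa_{-1}q=0,\qquad\qquad\kappa_j(0)=0,\quad\int\kappa_jq=q^{(j)}(0)\quad(j\ge0).$$

*Proof.* Let $\chi(s)=\min(1,C_2Ns,C_2N(h-s))_+$. For large $C_2$, (10) gives $\int\chi q^2\ge\frac12\int_0^hq^2$. Every linear form $\ell$ on these polynomials is therefore $q\mapsto\int\chi p_\ell q$, for a polynomial $p_\ell$ of degree at most $n$ with $\|p_\ell\|_{L^2}\le2\|\ell\|$. By (10), $\|(\chi p_\ell)'\|_{L^2}\le CN\|\ell\|$.

For $j\ge0$, take $\kappa_j=\chi p_\ell$ with $\ell(q)=q^{(j)}(0)$. This form has norm at most $CN^{j+1/2}$. For $j=-1$, put $\beta(s)=(1-Ns)_+$ and $\ell(q)=\int\beta q$, and take $\kappa_{-1}=\beta-\chi p_\ell$. ∎

*Proof of Theorem 4, item 1.* Let $r$ be large, and let $\mu\in X$ satisfy $\int|a|\,d\mu\le r$. Choose $v=\pm u_\mu$ so that $\langle v,u^\star\rangle\ge0$, and put $\varepsilon=\|v-u^\star\|_{H^1}$. The spectral gap gives $2\mathcal E(\mu)-\lambda_1\ge c\varepsilon^2$. We show that $\varepsilon\ge c(\log r)^{-10}$.

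*Step 1: reduction to polynomials.* Set
$$k=\lceil\log r\rceil,\qquad h=c_0k^{-1/2},\qquad n=2k,\qquad N=n^2/h\asymp k^{5/2},$$
and $Q=[0,h]^2\times[0,1]^{d-2}$. Let $p(y,x')$ be the Taylor polynomial of $v$ in $y$, of degree $k$, at $y=0$. By (2),
$$\|v-p\|_{C^1(Q)}\le r\,C^kk^{3k/2}h^k/k!\le(Cc_0)^k\le e^{-k}$$
for a small fixed $c_0$.

Let $V=W-\lambda_1$, and let $\tilde V$ be its Taylor polynomial in $y$ of degree $20$. Put $\varepsilon'=\varepsilon+h^{21}$. For $\zeta\in H^1(\Omega)$ supported in $Q$, the weak equation for $u^\star$ gives
$$|\mathcal R(\zeta)|\le C\varepsilon'\|\zeta\|_{H^1},\qquad\mathcal R(\zeta):=\int_Q\nabla p\cdot\nabla\zeta+\tilde Vp\zeta=\int_Qf\zeta+\int_{\partial\Omega}\zeta\,\partial_np .$$
Here $f=-\Delta p+\tilde Vp$ is a polynomial in $y$ of degree at most $n$.

*Step 2: $p$ is small on the edge.* Fix $\vartheta\in C_c^\infty(O)$, and set $\zeta_{ij}=\kappa_i(x_1)\kappa_j(x_2)\vartheta(x')$. Then $\|\zeta_{ij}\|_{H^1}\le C_\vartheta N^{i+j+2}$. For $0\le j\le3$, Lemma 6 gives
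$$\mathcal R(\zeta_{-1,j})=-\int\partial_1\partial_2^jp(0,x')\,\vartheta\,dx',\qquad\mathcal R(\zeta_{1,1})=\int\partial_1\partial_2f(0,x')\,\vartheta\,dx'.$$
All these quantities are $O(N^4\varepsilon')$, as are those obtained by exchanging $x_1$ and $x_2$. At $y=0$,
$$\partial_1\partial_2f=-\partial_1^3\partial_2p-\partial_1\partial_2^3p+(V-\Delta')\partial_1\partial_2p+\partial_1V\,\partial_2p+\partial_2V\,\partial_1p+(\partial_1\partial_2W)\,p .$$
Integrate against $\vartheta$, and apply the preceding bounds to the test functions $\vartheta$, $\Delta'\vartheta$, $V(0,\cdot)\vartheta$ and $\partial_iV(0,\cdot)\vartheta$. This shows that the last term also contributes $O(N^4\varepsilon')$.

Choose $\vartheta$ so that $\vartheta_1=\partial_1\partial_2W(0,\cdot)\,\vartheta$ is a probability density. Let $\bar p(y)$ and $\bar u(y)$ be the averages of $p$ and $u^\star$ against $\vartheta_1$. We have proved that $|\bar p(0)|\le CN^4\varepsilon'$.

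*Step 3: comparison with the ground state.* Since $\bar u\in C^2$, Jackson's theorem gives a polynomial $q$, of degree at most $k$ in each variable, with $|\bar u-q|\le C(h/k)^2$ on $[0,h]^2$. Applying (10) in both variables yields
$$|\bar p(0)-q(0)|\le CN\|\bar p-q\|_{L^2([0,h]^2)}\le CN(\varepsilon'+h^3/k^2)\le CN\varepsilon'+Ch^2 .$$
Therefore
$$\bar u(0)\le CN^4\varepsilon+CN^4h^{21}+Ch^2 .$$
The left side is a fixed positive number, and the last two terms tend to zero as $r\to\infty$. Hence $\varepsilon\ge cN^{-4}\ge ck^{-10}$.

This proves the bound on $e(r)$. Along a trajectory, (5) gives $\int|a|\,d\mu_t\le t$ for large $t$, so we may take $r=t$. ∎

### 5.3 The upper bound

If $W$ depends only on $(x_1,x_2)$, so does $u^\star$. We work on the square and write $z=x_1+ix_2$. The ground state is smooth up to the boundary except at the four vertices.

**Lemma 7.** Near the vertex $0$, the function $u^\star$ differs by a smooth function from a sum $\sum_\ell f_\ell$ over $\ell=1,\frac12,\frac14,\dots$, where $f_\ell(x)=\ell^4b_\ell(x/\ell)$. The $b_\ell$ are supported in $|x|\le1$ and form a bounded family in $C^\infty([0,\infty)^2)$.

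*Proof.* Let $V=W-\lambda_1$. Since $u^\star\in C^{2,1/2}$, we have $Vu^\star=P+O(|z|^{5/2})$ for a polynomial $P$ of degree at most two.

The equation $\Delta Z=P$ has a solution on the quadrant with Neumann conditions. For a monomial $x_i^m$, take a multiple of $x_i^{m+2}$. For $x_1x_2$, take
$$\tfrac16x_1x_2^3-\tfrac1{12\pi}\operatorname{Re}(z^4\log z).$$
The even extension of $u^\star-Z$ has Laplacian $O(|z|^{5/2})$. Form the Newtonian potential of this Laplacian near $0$, after subtracting from the kernel its Taylor polynomial of degree four. This gives
$$u^\star-Z=H+w,\qquad w=O(|z|^{9/2}),$$
with $H$ a harmonic polynomial. By averaging over reflections, we may take $H$ even in both variables.

The function $w$ satisfies the Neumann conditions and $\Delta w-Vw=F$, where $F=V(Z+H)-P$. This $F$ is $O(|z|^{5/2})$, and is the sum of a smooth function and a multiple of $V\operatorname{Re}(z^4\log z)$. Hence $|\partial^\alpha F|\le C_\alpha|z|^{2-|\alpha|}$. Schauder estimates on dyadic annuli, which meet only flat parts of the boundary, give $|\partial^\alpha w|\le C_\alpha|z|^{4-|\alpha|}$.

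Thus, for $|z|\le1/2$, the ground state is a polynomial plus $c_1\operatorname{Re}(z^4)\log|z|+w_1$, where $c_1\in\mathbb R$ and $w_1$ obeys the same bounds as $w$. Let $\chi$ be a smooth cutoff supported in $|z|<1/2$ and equal to one near $0$. Set
$$G_\ell=\chi(z/\ell)\big(c_1\operatorname{Re}(z^4)\log(|z|/\ell)+w_1\big),\qquad f_\ell=G_\ell-G_{\ell/2}.$$
For $|z|\le c\ell$, the function $f_\ell$ equals $-c_1\log2\,\operatorname{Re}z^4$. The bounds on $b_\ell$ follow by scaling, and the sum telescopes to $G_1$ in $H^1$. ∎

*Proof of Theorem 4, item 2.* For large $N$, put $h=N^{-1/3}$ and $\ell_*=1/(N^2h)=N^{-5/3}$. We construct a real function $v=\int e^{i\eta\cdot x}dm(\eta)$, with $m$ supported in $[-N,N]^2$, such that
$$\|v-u^\star\|_{H^1}\le C\ell_*^4,\qquad\|m\|_{TV}\le Ce^{CN^{2/3}}.\tag{11}$$
Apply Lemma 7 at each vertex, and separate three ranges of scales.

*Step 1: scales $\ell<\ell_*$.* Since $\|f_\ell\|_{H^1}\le C\ell^4$, these terms can be dropped.

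*Step 2: scales $\ell>h$.* These terms, together with the smooth remainder, have $C^{12}$-norm at most $Ch^{-8}$. Extend their sum to $H^{12}(\mathbb R^2)$ and restrict its Fourier transform to $[-N,N]^2$. The $H^1$-error is at most $CN^{-11}h^{-8}\le C\ell_*^4$. The Fourier measure has total variation at most $Ch^{-8}$.

*Step 3: scales $\ell_*\le\ell\le h$.* We change variables by $x_i=\ell\,\Gamma(s_i)$, where
$$\Gamma(s)=\frac{s^2}{1+\sqrt{1+(\ell/h)s^2}},\qquad\text{so that}\qquad s_i^2=\frac{(x_i+h)^2-h^2}{h\ell}.$$
The functions $U(s)=b_\ell(\Gamma(s_1),\Gamma(s_2))$ are even in each variable, supported in $[-2,2]^2$, and bounded in $C^\infty$ uniformly in $\ell$ and $h$.

Put $R=N\sqrt{h\ell}=(\ell/\ell_*)^{1/2}\ge1$. Fix a smooth cutoff supported in $[-1,1]^2$, even in each variable and equal to one near $0$. Let $U_R$ be obtained by multiplying $\hat U$ by this cutoff dilated by $R$. Each Schwartz seminorm of $T=U-U_R$ is then $O(R^{-10})$.

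We approximate $f_\ell$ by $F_\ell(x)=\ell^4U_R(s)$. On $(0,\infty)$, the function $\Gamma'$ increases and $\Gamma'(s)/s$ decreases. Hence
$$\int|\partial_{x_1}(f_\ell-F_\ell)|^2dx\le\ell^8\int_{s_1,s_2>0}|\partial_1T|^2\,\frac{\Gamma'(s_2)}{\Gamma'(s_1)}\,ds\le\ell^8\int_{s_1,s_2>0}|\partial_1T|^2\Big(1+\frac{s_2}{s_1}\Big)ds .$$
By evenness, $|\partial_1T|\le s_1\|\partial_1^2T\|_\infty$, so the right side is $O(\ell^8R^{-20})$. The other derivative is treated in the same way, and the $L^2$-error is at most $\ell^4\|T\|_\infty$. Thus
$$\|f_\ell-F_\ell\|_{H^1}\le C\ell^4R^{-10}=C\ell_*^5/\ell .$$
These errors sum to $O(\ell_*^4)$.

It remains to bound the Fourier measure of $F_\ell$. This function is a superposition, of total weight at most $C\ell^4$, of products $\Phi_{\xi_1}(x_1+h)\Phi_{\xi_2}(x_2+h)$ with $0\le\xi_i\le N$. Here
$$\Phi_\xi(y)=\cos\big(\xi\sqrt{y^2-h^2}\big)$$
is the classical entire analogue of a Chebyshev polynomial. Duhamel's formula gives
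$$\Phi_\xi(y)=\cos\xi y+h^2\int_0^\xi\frac{\sin(\xi-\xi')y}y\,\Phi_{\xi'}(y)\,d\xi' .$$
Both $\cos\xi y$ and $\sin(\xi y)/y$ are Fourier transforms of positive measures on $[-\xi,\xi]$. By iteration, so is $\Phi_\xi$. The mass of its measure is $\Phi_\xi(0)=\cosh\xi h\le e^{N^{2/3}}$. This completes the proof of (11).

*Step 4: conversion to a network.* Lemma 2 and (11) give $\|v\|_*\le Ce^{CN^{2/3}}$. Take $N=c(\log r)^{3/2}$ with $c$ small. For large $r$, (3) represents $v/\|v\|_{L^2}$ by a measure in $X_r$. Consequently,
$$e(r)\le\frac{\mathfrak a(v-u^\star,v-u^\star)-\lambda_1\|v-u^\star\|_{L^2}^2}{\|v\|_{L^2}^2}\le CN^{-40/3}\le C(\log r)^{-20}.\qquad∎$$

## 6 Conclusion and perspectives

The convergence assumption of [1] fails for two separate reasons. For coupled potentials there is no representable eigenfunction to converge to. When representable eigenfunctions exist but all require infinitely many neurons, generic trajectories have unbounded moments.

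Neither statement prevents the functions $u_t$ from converging. Criteria formulated on the represented function or on the velocity potential, such as the one in [15] for ReLU networks, therefore seem better suited to this problem.

Three questions remain open:

- Theorem 2 is a category statement, so it does not decide the behaviour of a given smooth initial density.
- It does not cover potentials that have a finite-network eigenfunction.
- The exponent $20$ is exact for the truncated problem, but we have not shown that any trajectory attains the rate $(\log t)^{-20}$.
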